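# Federated Learning for Data Streams: A Short Proof of the Error Bound by Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning from data streams, clients train a common model on the samples currently held in their limited memories. Marfoq, Neglia, Kameni and Vidal (2023) bounded the excess risk of a weighted version of `FedAvg` in this setting. Their proof combines symmetrization and concentration with a perturbation analysis of the local updates. In this work, we prove their main theorem without these tools. For generalization, we redraw each sample with probability proportional to its loss and count the datasets that can result. For optimization, we observe that a client's whole local run satisfies the inequality of a single subgradient step. The proof is self-contained and gives explicit constants. Its logarithmic factor involves only the effective number of samples.

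## 1 Introduction

Federated learning (McMahan et al., 2017) is most often analyzed on fixed local datasets. When data arrive as a stream and memory is limited, the training objective changes between rounds, and some samples are used more often than others.

The main theorem of Marfoq et al. (2023, Theorem 4.4) quantifies both effects. It bounds the excess risk by four terms: a vanishing optimization term, the variability of the gradients over time, a distribution mismatch, and a statistical term governed by an effective sample size.

**Our contributions.** We give a simpler proof of this theorem, for arbitrary sample weights allowed by its hypotheses and any number of local steps. The main new step is a coupling that turns the generalization bound directly into a counting problem. The table shows what is replaced.

| Step | Marfoq et al. (2023) | This paper |
|---|---|---|
| From the generalization error to Sauer's lemma | Symmetrization with random signs, Hoeffding's inequality, a union bound, tail integration | One change of measure |
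| Local updates | Pseudo-gradient, three-term expansion, client-drift estimate, tuned Young inequality | One subgradient inequality, summed |

Beyond basic facts about expectations and smooth convex functions, we need only Sauer's lemma, whose short proof is included.

**Paper outline.** Section 2 credits earlier work, and Section 3 fixes the setting. Section 4 states two estimates and the theorem they imply, and Section 5 concludes. Appendix A contains the complete proofs. Appendix B compares our hypotheses with the original wording and is not needed for the proofs.

## 2 Related Work

The model, the algorithm and the theorem are due to Marfoq et al. (2023). We follow the numbering of their arXiv version. The closest later result is that of Zhao and Liang (2026), who adapt the theorem to sample admission and retention policies. They use a smoothness-based recursion, variance estimates, and a uniform bound in terms of the pseudo-dimension of the loss class. Other works study different questions, such as cache update rules (Wang et al., 2023) and Markovian streams (Huynh et al., 2025; Kavian et al., 2026).

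Uniform deviation bounds go back to Vapnik and Chervonenkis (1971). They are usually proved by symmetrization followed by a sub-Gaussian estimate, as in the recent elementary treatment of Portier (2026). Csikós and Mustafa (2020) avoid symmetrization for finite set systems, but rely on Chernoff's bound. Our argument keeps the classical independent copy of the sample, and needs neither random signs nor a concentration inequality.

Two ideas in that argument come from information theory. Grünwald and Mehta (2017) control excess risk by the Shtarkov integral, the integral of the pointwise maximum of a family of loss-tilted densities. They then bound it through Rademacher complexity. Makur and Singh (2023, 2025) observe that, on a finite alphabet, the corresponding sum is at most the expected number of distinct values in any coupling of the family. Inequality (6) below is a form of their observation. We add a choice of tilt and coupling for which Sauer's lemma counts these values. We are not aware of an earlier use of this coupling for a VC-type bound.

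The optimization argument applies classical ideas. Our estimate for a local run is modeled on the cycle estimate for incremental subgradient methods of Nedić and Bertsekas (2001). The sum over rounds is the regret argument of Zinkevich (2003).

## 3 Problem Formulation

There are $M$ clients and $T$ rounds. The clients collect independent samples $\mathcal S=(z_1,\dots,z_N)$ in $\mathcal Z=\mathcal X\times\mathcal Y$. Client $m$ owns those with indices in $I_m$, and they have distribution $\mathcal P_m$.

The models form a class $\mathcal H=\{h_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$. The loss $\ell(\theta;z)$ is measurable in $z$, and $\mathcal L_{\mathcal P}(\theta)=\mathbb E_{z\sim\mathcal P}\,\ell(\theta;z)$. The goal is to minimize $\mathcal L_{\mathcal P^{(\alpha)}}$ over $\Theta$, for a given mixture $\mathcal P^{(\alpha)}=\sum_m\alpha_m\mathcal P_m$. Distributions are compared through
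$$\mathrm{disc}_{\mathcal H}(\mathcal P,\mathcal P')=\sup_{\theta\in\Theta}|\mathcal L_{\mathcal P}(\theta)-\mathcal L_{\mathcal P'}(\theta)|.$$

A family $\mathcal J$ of sets *shatters* $A$ if every subset of $A$ equals $A\cap J$ for some $J\in\mathcal J$. Let $V$ be the *pseudo-dimension* of the loss class. This is the largest size of a set shattered by the sets $\{(z,s):s<\ell(\theta;z)\}$, $\theta\in\Theta$.

## 4 Analysis of the Meta-Algorithm for Data Streams

In round $t$, sample $i$ has weight $\lambda_i^{(t)}\ge0$, which is zero unless the sample is in memory. As in Marfoq et al. (2023), the arrival times are fixed and the weights do not depend on the values of the samples. Normalize the weights so that $\sum_{i,t}\lambda_i^{(t)}=1$, and put
$$w_i=\sum_t\lambda_i^{(t)},\qquad q^{(t)}=\sum_i\lambda_i^{(t)},\qquad p_m=\sum_{i\in I_m}w_i,\qquad p_m^{(t)}=\frac1{q^{(t)}}\sum_{i\in I_m}\lambda_i^{(t)}.$$
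The local, per-round and overall objectives are
$$f_m^{(t)}=\frac{\sum_{i\in I_m}\lambda_i^{(t)}\ell(\cdot\,;z_i)}{\sum_{i\in I_m}\lambda_i^{(t)}},\qquad F^{(t)}=\sum_mp_m^{(t)}f_m^{(t)},\qquad F=\sum_tq^{(t)}F^{(t)}=\sum_iw_i\,\ell(\cdot\,;z_i),$$
where terms of weight zero are omitted. We write $R=\mathbb EF=\mathcal L_{\mathcal P^{(p)}}$. The theorem concerns full participation and full batches, in which case the algorithm is as follows.

> **Algorithm 1** (Marfoq et al., 2023). Start from $\theta^{(1)}\in\Theta$. In each round $t=1,\dots,T$:
>
> 1. Client $m$ takes $E$ gradient steps of size $\eta$ on $f_m^{(t)}$, starting from $\theta^{(t)}$.
> 2. The server averages the endpoints with weights $p_m^{(t)}$ and projects the average onto $\Theta$, obtaining $\theta^{(t+1)}$.
>
> Return $\bar\theta=\sum_tq^{(t)}\theta^{(t)}$.

The quantity to bound is
$$\epsilon_{\rm true}=\mathbb E\,\mathcal L_{\mathcal P^{(\alpha)}}(\bar\theta)-\min_\Theta\mathcal L_{\mathcal P^{(\alpha)}}.$$

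### 4.1 General Analysis

**Assumption 1** (Bounded loss). The loss is nonnegative, and $\ell(\theta;z)\le B$ whenever $\theta\in\Theta$.

**Assumption 2** (Bounded domain). The set $\Theta$ is compact and convex, with diameter $D$.

**Assumption 3** (Convexity). Every $\ell(\cdot\,;z)$ is convex on $\mathbb R^d$.

**Assumption 4** (Smoothness). Every $\ell(\cdot\,;z)$ has an $L$-Lipschitz gradient on $\mathbb R^d$.

**Remark 1.** Nonnegativity is understood on all of $\mathbb R^d$, as it is used in Lemma B.1 of Marfoq et al. (2023). Their statement has $\mathrm{VCdim}(\mathcal H)$ in place of $V$. For the binary classes to which that notion applies, $V\le\mathrm{VCdim}(\mathcal H)$, so our bound implies theirs. It also covers real-valued models. Appendix B gives details on both points.

Let $\theta^*$ minimize $\mathcal L_{\mathcal P^{(\alpha)}}$ over $\Theta$. Since $\theta^*$ is deterministic, a one-sided deviation bound is enough (Appendix A.1):
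$$\epsilon_{\rm true}\le2\,\mathrm{disc}_{\mathcal H}(\mathcal P^{(\alpha)},\mathcal P^{(p)})+\mathbb E\sup_\Theta(R-F)+\mathbb E\big[F(\bar\theta)-F(\theta^*)\big].\tag{1}$$

### 4.2 Bounding the Generalization Error

The effective number of samples is $N_{\rm eff}=1/\sum_iw_i^2$. The next result is proved in Appendix A.3.

**Theorem 4.1.** *Suppose that the loss is continuous in $\theta$, that Assumption 1 holds, and that $1\le V\le N_{\rm eff}$. Then*
$$\mathbb E\sup_\Theta(R-F)\le3B\sqrt{\frac{V\log(eN_{\rm eff}/V)}{N_{\rm eff}}}.$$

The idea is to let each model $\theta$ redraw the samples on which it performs badly. This multiplies the likelihood of a dataset by a factor that is exponentially large when $(R-F)(\theta)$ is large. If all models use the same random numbers, Sauer's lemma shows that together they produce few distinct datasets. The expected number of these datasets bounds the expected largest factor.

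### 4.3 Bounding the Optimization Error

The variability of the gradients is measured by
$$\sigma_t=\sup_{\theta\in\Theta}\|\nabla F(\theta)-\nabla F^{(t)}(\theta)\|,\qquad\bar\sigma^2(\lambda)=\sum_tq^{(t)}\,\mathbb E\,\sigma_t^2.$$
The next result is deterministic. It is proved in Appendix A.4.

**Theorem 4.2.** *Suppose that Assumptions 1–4 hold and that $(q^{(t)})_t$ is non-increasing. For every dataset, every $\eta>0$ and every $u\in\Theta$,*
$$F(\bar\theta)-F(u)\le\frac{q^{(1)}D^2}{2\eta E}+\eta ELB+D\sum_tq^{(t)}\sigma_t.$$

The proof follows each client's squared distance to $u$ and averages only at the end of the round. The aggregated update therefore never has to be compared with a gradient of $F$.

### 4.4 Main Result

Substituting the two estimates into (1) gives the main theorem of Marfoq et al. (2023), with explicit constants (Appendix A.5).

**Theorem 4.3.** *Suppose that Assumptions 1–4 hold and that $(q^{(t)})_t$ is non-increasing. If $1\le V\le N_{\rm eff}$, then for every $\eta>0$,*
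$$\epsilon_{\rm true}\le\frac{q^{(1)}D^2}{2\eta E}+\eta ELB+D\bar\sigma(\lambda)+2\,\mathrm{disc}_{\mathcal H}(\mathcal P^{(\alpha)},\mathcal P^{(p)})+3B\sqrt{\frac{V\log(eN_{\rm eff}/V)}{N_{\rm eff}}}.\tag{2}$$
*For any $V$, if $q^{(1)}=\mathcal O(1/T)$ and $\eta\propto T^{-1/2}\min\{1,1/\bar\sigma(\lambda)\}$, then*
$$\epsilon_{\rm true}\le\mathcal O\Big(\frac1{\sqrt T}\Big)+\mathcal O\big(\bar\sigma(\lambda)\big)+2\,\mathrm{disc}_{\mathcal H}(\mathcal P^{(\alpha)},\mathcal P^{(p)})+\tilde{\mathcal O}\Big(\sqrt{\frac V{N_{\rm eff}}}\Big).\tag{3}$$

In the bounds of Marfoq et al. (2023) and Zhao and Liang (2026), the logarithm contains the total number of samples $N$. In (2) it contains $N_{\rm eff}\le N$, because samples of small weight are rarely redrawn.

## 5 Conclusion

The error bound for federated learning from data streams follows from a count of resampled datasets and a subgradient inequality. The count handles unequal weights, heterogeneous clients and real-valued losses in one step.

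Like the original theorem, our result requires independent samples and weights that do not depend on their values. It would be interesting to find a similar coupling for Markovian streams, or for memory rules that inspect the data.

## References

- M. Csikós and N. H. Mustafa. Optimal approximations made easy. arXiv:2008.08970, 2020.
- P. D. Grünwald and N. A. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732, 2017.
- K. Huynh, M. Egan, G. Neglia and J.-M. Gorce. Streaming federated learning with Markovian data. *NeurIPS*, 2025.
- M. Kavian, M. Sefidgaran, Y. Attia El Hili, M. Tiomoko and A. Zaidi. On the generalization gap of streaming federated learning with Markovian data. arXiv:2610.38686, 2026.
- A. Makur and J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.
- A. Makur and J. Singh. Bounds on maximal leakage over Bayesian networks. arXiv:2512.04955, 2025.
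- O. Marfoq, G. Neglia, L. Kameni and R. Vidal. Federated learning for data streams. *AISTATS*, PMLR 206:8889–8924, 2023. arXiv:2301.01542.
- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.* 12:109–138, 2001.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.
- N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13:145–147, 1972.
- V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16:264–280, 1971.
- H. Wang, J. Bian and J. Xu. On the local cache update rules in streaming federated learning. arXiv:2303.16340, 2023.
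- Z. Zhao and B. Liang. Adaptive data admission and retention for streaming federated learning. arXiv:2607.23987, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Proofs

### A.1 Proof of (1)

Replacing $\mathcal L_{\mathcal P^{(\alpha)}}$ by $R$ at $\bar\theta$ and at $\theta^*$ costs at most twice the discrepancy. Next,
$$R(\bar\theta)-R(\theta^*)=(R-F)(\bar\theta)+\big[F(\bar\theta)-F(\theta^*)\big]+(F-R)(\theta^*),$$
and the last term has mean zero. ∎

### A.2 Sauer's Lemma

We recall the standard proof of the lemma of Sauer (1972), in the form due to Pajor (1985).

**Lemma A.1.** *A nonempty family $\mathcal J$ of subsets of a finite set shatters at least $|\mathcal J|$ sets.*

*Proof.* A family with one member shatters $\emptyset$. Otherwise, split $\mathcal J$ into two nonempty parts according to membership of some element $i$. Neither part shatters a set containing $i$. If either part shatters $A$, so does $\mathcal J$. If both do, then $\mathcal J$ also shatters $A\cup\{i\}$. The count for $\mathcal J$ is thus at least the sum of the counts for the parts, and induction applies. ∎

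### A.3 Proof of Theorem 4.1

Rescale so that $B=1$, discard the samples with $w_i=0$, and write $n=N_{\rm eff}$. Since $R-F$ is bounded and continuous, monotone convergence along a countable dense subset of $\Theta$ lets us restrict $\theta$ to a fixed finite set. Put
$$\beta=\sqrt{nV\log(en/V)}\le n,\qquad a_i=\beta w_i,\qquad r_i=\frac{a_i}{1+a_i}.$$

**Resample.** Independently of $\mathcal S$ and of each other, draw a copy $(z_i')$ of $\mathcal S$ and uniform variables $U_1,\dots,U_N$ on $[0,1]$. Let $\mathcal S^\theta$ be the dataset obtained from $\mathcal S$ by replacing $z_i$ with $z_i'$ for each $i$ in
$$J_\theta=\{i:U_i<r_i\,\ell(\theta;z_i)\}.$$
Sample $i$ is kept with conditional probability $1-r_i\ell(\theta;z_i)$. It is replaced by a fresh draw with total probability $r_i\,\mathbb E\ell(\theta;z_i)$. The coordinates are independent, so the law of $\mathcal S^\theta$ has the following density with respect to the law of $\mathcal S$:
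$$\rho_\theta(\mathcal S)=\prod_i(1+r_i\delta_i),\qquad\delta_i=\mathbb E\ell(\theta;z_i)-\ell(\theta;z_i)\in[-1,1].\tag{4}$$
Since $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$,
$$\log\rho_\theta=\sum_i\log\frac{1+a_i(1+\delta_i)}{1+a_i}\ge\sum_i(a_i\delta_i-2a_i^2)=\beta\,(R-F)(\theta)-\frac{2\beta^2}n.\tag{5}$$

**Count.** Let $\hat\theta(\mathcal S)$ maximize $\rho_\theta(\mathcal S)$, with ties broken in a fixed order. Let $\mathcal J$ be the family of distinct sets $J_\theta$. By (4),
$$\mathbb E\max_\theta\rho_\theta=\sum_\theta\mathbb E\big[\rho_\theta(\mathcal S)\mathbf 1\{\hat\theta(\mathcal S)=\theta\}\big]=\mathbb E\,\#\{\theta:\hat\theta(\mathcal S^\theta)=\theta\}\le\mathbb E|\mathcal J|.\tag{6}$$
The inequality holds because, once all random variables are fixed, $J_\theta$ determines $\mathcal S^\theta$ and hence $\hat\theta(\mathcal S^\theta)$. Each member of $\mathcal J$ therefore accounts for at most one counted $\theta$.

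Suppose that $\mathcal J$ shatters $A$. Then the loss class shatters the pairs $(z_i,U_i/r_i)$, $i\in A$, so $|A|\le V$. Also $U_i<r_i$ for all $i\in A$, an event of probability $\prod_{i\in A}r_i$. By Lemma A.1, together with $V\le n$ and $\sum_ir_i\le\beta\le n$,
$$\mathbb E|\mathcal J|\le\sum_{|A|\le V}\prod_{i\in A}r_i\le\Big(\frac nV\Big)^V\prod_i\Big(1+\frac Vnr_i\Big)\le\Big(\frac{en}V\Big)^V=e^{\beta^2/n}.\tag{7}$$

**Conclude.** Jensen's inequality and (5)–(7) give
$$\beta\,\mathbb E\max_\theta(R-F)\le\log\mathbb E\max_\theta\rho_\theta+\frac{2\beta^2}n\le\frac{3\beta^2}n.$$
Divide by $\beta$. ∎

### A.4 Proof of Theorem 4.2

The left side is at most $B$, so we may assume that $\eta L\le1$.

**One client.** Let $f=f_m^{(t)}$, $x_0=\theta^{(t)}$, $g_k=\nabla f(x_k)$ and $x_{k+1}=x_k-\eta g_k$. For $0<s\le1/L$, smoothness gives
$$0\le f(x_k-sg_k)\le f(x_k)-\tfrac s2\|g_k\|^2.$$
Taking $s=\eta$ shows that $f(x_k)\le f(x_0)\le B$. Taking $s=1/L$ then shows that $\|g_k\|^2\le G^2:=2LB$.

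By convexity, first at $x_k$ and then at $x_0$,
$$\langle g_k,x_k-u\rangle\ge f(x_k)-f(u)\ge f(x_0)-f(u)+\langle g_0,x_k-x_0\rangle\ge f(x_0)-f(u)-k\eta G^2.$$
Expanding the square therefore gives
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\eta\big(f(x_0)-f(u)\big)+(2k+1)\eta^2G^2.$$
Summing over $0\le k<E$ yields the inequality of a single subgradient step of size $\eta E$:
$$\|x_E-u\|^2\le\|x_0-u\|^2-2\eta E\big(f(x_0)-f(u)\big)+(\eta E)^2G^2.\tag{8}$$

**The server.** Write $d_t=\|\theta^{(t)}-u\|^2$, and average (8) with weights $p_m^{(t)}$. The squared distance to $u$ is convex, and projection onto $\Theta$ does not increase it. Hence
$$F^{(t)}(\theta^{(t)})-F^{(t)}(u)\le\frac{d_t-d_{t+1}}{2\eta E}+\eta ELB.$$
The function $F-F^{(t)}$ is $\sigma_t$-Lipschitz on $\Theta$, so replacing $F^{(t)}$ by $F$ on the left costs at most $D\sigma_t$.

Multiply by $q^{(t)}$ and sum over $t$. On the left, convexity gives $F(\bar\theta)\le\sum_tq^{(t)}F(\theta^{(t)})$. On the right, with $q^{(T+1)}=0$, monotonicity gives
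$$\sum_tq^{(t)}(d_t-d_{t+1})\le\sum_t\big(q^{(t)}d_t-q^{(t+1)}d_{t+1}\big)\le q^{(1)}D^2.\qquad∎$$

### A.5 Proof of Theorem 4.3

Insert Theorem 4.1 and Theorem 4.2, with $u=\theta^*$, into (1). The Cauchy–Schwarz inequality gives $\mathbb E\sum_tq^{(t)}\sigma_t\le\bar\sigma(\lambda)$, which proves (2).

If $q^{(1)}\le\kappa/T$ and $\eta=cT^{-1/2}\min\{1,1/\bar\sigma(\lambda)\}$, the first two terms of (2) sum to at most
$$\frac1{\sqrt T}\Big(\frac{\kappa D^2(1+\bar\sigma(\lambda))}{2cE}+cELB\Big).$$
This proves (3) when $1\le V\le N_{\rm eff}$. If $V>N_{\rm eff}$, then (3) follows from $\epsilon_{\rm true}\le B$. If $V=0$, the loss does not depend on $\theta\in\Theta$, so $\epsilon_{\rm true}=0$. ∎

## Appendix B: Details on the Assumptions

### B.1 The Dimension

The original proof applies Sauer's lemma to $\mathcal H$. It thus treats $h_\theta$ as binary, and $\ell(\theta;z)$ as depending on $\theta$ only through $h_\theta(x)$. In that case, shattering $k$ pairs $(z_i,s_i)$ requires $2^k$ distinct vectors $(h_\theta(x_i))_{i\le k}$. Hence $\mathcal H$ shatters $x_1,\dots,x_k$, and $V\le\mathrm{VCdim}(\mathcal H)$.

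That case is degenerate, because a continuous two-valued function on a convex set is constant. This is why we work with $V$, as do Zhao and Liang (2026).

One may instead take $\mathcal H$ real-valued and read $\mathrm{VCdim}(\mathcal H)$ as its pseudo-dimension $v\ge1$, with a loss that is convex in the prediction $h_\theta(x)$. Our theorem covers this reading too. Suppose that $k\ge v$ pairs $(z_i,s_i)$ are shattered, and keep $2^k$ parameters that witness this. On these parameters, each condition $\ell(\theta;z_i)>s_i$ is decided by comparing $h_\theta(x_i)$ with two thresholds. Lemma A.1 gives
$$2^k\le\sum_{j\le v}\binom{2k}j\le\Big(\frac{2ek}v\Big)^v,$$
so $V\le5v$.

### B.2 Nonnegativity Outside $\Theta$

Lemma B.1 of Marfoq et al. (2023) uses nonnegativity at $\theta-\nabla f(\theta)/L$, a point that may lie outside $\Theta$. We use it in the same way, and only to bound the gradients.

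The convention can be dropped if $\Theta$ contains a ball of radius $\varrho>0$. Convexity bounds the gradient at the center by $B/\varrho$, so $\|g_0\|\le B/\varrho+LD$. Smoothness gives $\|g_{k+1}\|\le2\|g_k\|$ when $\eta L\le1$. Appendix A.4 then applies with $G=2^E(B/\varrho+LD)$ and with $G^2/2$ in place of $LB$, so (3) still holds.

For general $\Theta$, some such condition is necessary. Take $\Theta=[-1,1]\times\{0\}$, $E=2$, and
$$\ell(\theta;z)=\tfrac12(\theta_1+\theta_2)^2+\theta_2/\eta^2.$$
On $\Theta$ this loss takes values in $[0,\tfrac12]$. Moreover $L=D=2$ and $V=1$, while $\bar\sigma(\lambda)$ and the discrepancy vanish. Two local steps from $(1,0)$ give first coordinate $2-2\eta+2\eta^2>1$, so the projection returns $(1,0)$. Started there, the algorithm has $\epsilon_{\rm true}=\tfrac12$ for all $T$ and $N_{\rm eff}$. No bound of the form (3) can therefore hold uniformly over such losses.
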